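# The Limits of Fare Regulation in Informal Transit: Weighted Welfare and Mixed Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A regulator of informal transit can often set fares but cannot assign drivers to routes. Jalota and Tsao model such systems with a fixed fleet of identical drivers and riders who queue as in Vickrey's bottleneck. They show that optimized fares have a price of anarchy of $1$ for rider throughput and $2$ for driver profit, and they ask about other objectives.

We study this question in their model without reservation wages. Suppose driver profit has weight $\lambda>0$ and rider surplus has weight one. We construct instances in which every fare vector loses a factor arbitrarily close to
$$\Phi(\lambda)=\begin{cases}2-\lambda,&\lambda\le 1,\\ 1+(\lambda-1)\big(1-e^{-1/(\lambda-1)}\big),&\lambda>1.\end{cases}$$
This is the exact price of anarchy for $\lambda\ge3$. It is also exact for every $\lambda>0$ on instances whose peak period is long relative to the surplus from a ride. In the remaining cases, $1/\Phi(\lambda)$ gives the recoverable fraction of the optimum to within $1/21$. In particular, the price of anarchy for total welfare, which is unbounded under fixed fares, lies between $1.014$ and $1.05$ under optimized fares. Finally, for the normalized mixture with weight $\alpha$ on profit and $1-\alpha$ on throughput, the price of anarchy is exactly $1/\max\{1-\alpha,\alpha/2\}$, which reaches $3$.

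## 1 Introduction

Drivers of minibuses and shared auto-rickshaws work where they earn the most. Their movements are hard to monitor, so a city's main means of influencing them is the fare on each route. That fare has three effects. It rations seats among queuing riders, it attracts drivers from other routes, and it divides the gains from a trip between rider and driver.

Jalota and Tsao (2026) compare a planner who sets only fares with one who also assigns drivers. For rider throughput, the first planner comes arbitrarily close to the second, using margins near zero. For driver profit, the first planner can lose a factor of two. They also study total social welfare under fixed fares, where the loss is unbounded, and they experiment with mixtures of profit and throughput. They leave the power of optimized fares under other objectives as an open question.

A regulator who answers to both riders and drivers has such an objective. We therefore ask: *how far does the guarantee for fare optimization extend when both sides of the market count?*

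**Our Contributions:** We use the model of Jalota and Tsao with a fixed fleet and no reservation wage. Section 3 recalls it, along with the fare-optimized price of anarchy (PoA).

Section 4 considers $\lambda P+U$, where $P$ is driver profit and $U$ is rider surplus net of delays. We prove that the PoA is at least $\Phi(\lambda)$, even if the planner may select the equilibrium. We prove a matching upper bound for all instances when $\lambda\ge3$, and for *long-peak* instances at every $\lambda>0$. The long-peak condition is mild for the Nalasopara calibration of Jalota and Tsao (see Section 3.3). On this class, equal weights are the only positive weights for which fares always recover the optimum. Counting profit half as much as rider surplus costs a factor of $3/2$, and counting it twice as much costs $2-1/e$.

For arbitrary instances, fares recover at least a $1/\Phi(\lambda)-1/21$ fraction of the optimum. Thus they always recover $20/21$ of optimal total welfare. A two-route example shows that this fraction cannot be raised above $750/761$.

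Section 5 considers the normalized mixture of profit and throughput. Its exact PoA exceeds the values for both pure objectives whenever $1/2<\alpha<1$. The maximum is $3$, and no nonnegative combination of profit, rider surplus and throughput is worse.

We do not determine the exact PoA for $\lambda P+U$ on arbitrary instances when $0<\lambda<3$. Proofs omitted from the main text appear in the appendix.

## 2 Related Literature

The closest work is Jalota and Tsao (2026). We use their demand and rider surplus formulas, which build on Vickrey (1969) and Gonzales and Daganzo (2012). Our Lemma 2 is the argument of their Theorem 4. Two of our constructions extend their example of a small lucrative route that attracts the whole fleet.

The drivers' game is a nonatomic relative of the equal-sharing games with factor-two guarantees studied by Vetta (2002) and Kleinberg and Oren (2011). Kleinberg and Oren restore optimality by reweighting the rewards of projects. Their weights leave the output of each project unchanged. A fare is capped by the riders' outside option and changes both demand and delay.

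In ride-sharing, Ma, Fang and Parkes (2018) support welfare-optimal dispatch with competitive prices. Our welfare guarantee uses the same classical idea of paying drivers their marginal value. Because seats here are also rationed by queues, that idea works only approximately. The dissipation of consumer surplus under price controls is well known (Barzel 1974, Bulow and Klemperer 2012), and it drives our lower bound for $\lambda<1$. Unequal weights on profit and consumer surplus are standard in regulation (Baron and Myerson 1982). Our lower bound for $\lambda>1$ makes the planner indifferent among many wages, in the manner of equal-revenue examples in pricing.

Jalota, Di and Elmachtoub (2026) compare static and dynamic tolls at a bottleneck of given capacity. Our Lemma 3 is a weighted analogue of their description of the revenue-optimal static toll. In our comparison both planners use static fares, and the loss comes from the drivers' choice of routes.

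## 3 Model

### 3.1 Preliminaries: Routes, Fares and Rider Demand

A mass $D>0$ of drivers, each with $F$ seats, serves finitely many routes. Route $i$ has travel time $l_i$, operating cost $c_i$, outside-option cost $c_i^O$ and $\Lambda_i>0$ potential riders. Their desired arrival times are uniform over a peak of length $\Delta$. The unit costs of travel time, earliness and lateness are $\eta_T,\eta_E,\eta_L$. We choose the unit of money so that
$$\Delta\,\frac{\eta_E\eta_L}{\eta_E+\eta_L}=1 .$$

A route is then described by $\Lambda_i$ and
$$k_i=\frac{2l_i\Lambda_i}{F\Delta},\qquad M_i=c_i^O-\eta_Tl_i-\frac{c_i}{F}.$$
Here $k_i$ is the driver mass that eliminates queues and $M_i$ is the surplus from an undelayed ride. We assume $M_i>0$. Every positive triple $(\Lambda_i,k_i,M_i)$ can occur.

Setting a fare amounts to choosing a per-rider margin $p\in[0,M_i]$. With $x$ drivers on the route, write $y=x/k_i$ and $s=M_i-p$. Throughput $R_i$ and rider surplus $U_i$ are given by Jalota and Tsao (2026, Proposition 1 and Appendix D.1). In our units,
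$$
\frac{\big(R_i(x,p),\,U_i(x,p)\big)}{\Lambda_i}=
\begin{cases}
\big(y(1+s-sy),\ s^2y^2/2\big), & y<1,\ sy\le1,\\
\big(1,\ s-1/y+1/2\big), & y<1,\ sy\ge1,\\
(1,\ s), & y\ge1 .
\end{cases}\tag{1}
$$
Route profit is $P_i=pR_i$ and route welfare is $W_i=P_i+U_i$. The *wage* on the route is $\pi_i=P_i/x$, extended continuously to $x=0$. The route is *saturated* if $y\ge1$ or $sy\ge1$. We write $P,U,W,R$ for the sums over routes.

Three facts follow directly from (1).

- **(F1)** For fixed $p$, both $P_i$ and $U_i$ are non-decreasing in $x$. The wage is continuous in $(x,p)$ and vanishes exactly when $p=0$. It is non-increasing in $x$, and strictly decreasing if $0<p<M_i$.
- **(F2)** For fixed $x$, both $R_i$ and $U_i$ are continuous and non-increasing in $p$.
- **(F3)** We have $W_i\le V_i:=M_i\Lambda_i$, with equality if $x\ge k_i$. For fixed $x$, all margins that saturate the route give the same $W_i$.

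### 3.2 Driver Equilibrium and Price of Anarchy

An allocation is a vector $\mathbf x\ge0$ with $\sum_ix_i=D$. It is an *equilibrium* under margins $\mathbf p$ if there is a wage $\rho$ such that $\pi_i(x_i,p_i)\le\rho$ for all $i$, with equality when $x_i>0$. Equilibria exist, since any maximizer of $\sum_i\int_0^{x_i}\pi_i(z,p_i)\,dz$ is one.

**Definition 1 (Fare-Optimized Price of Anarchy).** For an objective $J$, let
$$\mathrm{OPT}(J)=\max_{\mathbf p,\mathbf x}J(\mathbf x,\mathbf p),\qquad \mathrm{EQ}(J)=\sup_{\mathbf p}\ \inf_{\mathbf x\text{ an equilibrium under }\mathbf p}J(\mathbf x,\mathbf p).$$
The PoA on a class of instances is the supremum of $\mathrm{OPT}(J)/\mathrm{EQ}(J)$ over that class.

Our objectives are nonnegative combinations of $P$, $U$ and $R$. They are upper semicontinuous, so the maximum exists. Note that $\mathrm{OPT}$ is subadditive in $J$ and $\mathrm{EQ}$ is monotone in $J$. The next two lemmas are proved in Appendix A.1.

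**Lemma 1 (Equilibrium Values).** *All equilibria under $\mathbf p$ have the same wage $\rho$ and the same profit $P=\rho D$. If $\rho>0$, they have the same rider surplus. If also $p_i<M_i$ for all $i$, the equilibrium is unique.*

**Lemma 2 (Rider-Side Objectives).** *If $J$ is a nonnegative combination of $U$ and $R$, then $\mathrm{EQ}(J)=\mathrm{OPT}(J)$.*

### 3.3 Long-Peak Instances

A route is *long-peak* if $M_i\le1$. An instance is long-peak if all its routes are.

In the Nalasopara calibration of Jalota and Tsao, the peak lasts 420 minutes and time is worth Rs. 2.5 per minute. The relative earliness and lateness penalties are $0.61$ and $2.4$. Our unit of money is therefore about Rs. 510. Their calibration makes $M_i$ at most 45% of the current fare, so any route with a current fare below Rs. 1,100 is long-peak.

On a long-peak route, $(M_i-s)(1+s)\le M_i$. Hence (1) gives
$$\pi_i\le \frac{V_i}{k_i},\qquad P_i(x,M_i)=\frac{V_i}{k_i}\min\{x,k_i\},\qquad U_i\le \frac{M_iV_i}{2}\ \text{ if }x<k_i. \tag{2}$$
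In the constructions below we specify such a route by $k_i$, $V_i$ and $M_i$.

## 4 Price of Anarchy Bounds for Weighted Welfare

### 4.1 General Weights

Let $J_\lambda=\lambda P+U$, and let $\Phi$ be the function defined in the abstract.

**Theorem 1 (Upper Bound for Weighted Welfare).** *For every instance and every $\lambda>0$,*
$$\mathrm{EQ}(J_\lambda)\ge\Big(\frac1{\Phi(\lambda)}-\frac1{21}\Big)\mathrm{OPT}(J_\lambda).$$
*If the instance is long-peak or $\lambda\ge3$, then $\mathrm{EQ}(J_\lambda)\ge\mathrm{OPT}(J_\lambda)/\Phi(\lambda)$.*

**Theorem 2 (Lower Bound for Weighted Welfare).** *For all $\lambda,\varepsilon>0$, there is a long-peak instance such that*
$$\mathrm{OPT}(J_\lambda)\ge(\Phi(\lambda)-\varepsilon)\,J_\lambda(\mathbf x,\mathbf p)$$
*for every margin vector $\mathbf p$ and every equilibrium $\mathbf x$ under $\mathbf p$.*

The PoA therefore equals $\Phi(\lambda)$ on long-peak instances for all $\lambda>0$, and on arbitrary instances for $\lambda\ge3$. As $\lambda\to\infty$ we recover the factor of two for profit. The lower bound also tends to two as $\lambda\to0$, although the PoA at $\lambda=0$ is one by Lemma 2. An arbitrarily small weight on driver profit thus destroys the guarantee for rider surplus.

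*Proof of Theorem 2.* The case $\lambda=1$ is trivial. Both constructions below have $D=1$.

*Case $\lambda>1$.* Let $\tau=\lambda-1$, so that $J_\lambda=\tau P+W$. Fix $n$, and put $\delta=1/(n+1)$ and $w_j=(1+\delta/\tau)^{-j}$. There are routes $0,\dots,n$, all with $k_j=\delta$ and $M_j=1$. Set
$$V_0=1,\qquad V_j=\delta w_j\quad(j\ge1).$$
Since $\delta w_j=\tau(w_{j-1}-w_j)$, the partial sums are
$$T_j:=\sum_{i\le j}V_i=1+\tau(1-w_j).$$

Consider any equilibrium, and let $j$ be the largest index of a used route. Then $W\le T_j$ by (F3). We also have $P\le w_j$. For $j\ge1$ this holds because $P$ equals the wage on route $j$, which is at most $w_j$ by (2). For $j=0$ it holds because $P\le V_0=w_0$. Hence
$$J_\lambda\le\tau w_j+T_j=\lambda .$$

The centralized planner can place $\delta$ drivers on each route and charge the maximum margins, obtaining $\lambda T_n$. The ratio is at least $T_n$, which tends to $1+\tau(1-e^{-1/\tau})$ as $n\to\infty$.

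*Case $\lambda<1$.* Take two routes with $k_1=V_1=\lambda$, $k_2=V_2=2$ and $M_1=M_2=\delta\le1$. The centralized planner can place $\lambda$ drivers on route 1 at zero margin, and the rest on route 2 at the maximum margin. This gives $U=\lambda$ and $P=1-\lambda$, so $J_\lambda=\lambda(2-\lambda)$.

In any equilibrium, (2) gives $P=\rho\le1$ and $U_2\le\delta$. If $x_1<k_1$, then $U_1\le\delta$. Otherwise (F3) gives $U_1=\lambda-\rho x_1\le\lambda(1-\rho)$. In both cases $J_\lambda\le\lambda+2\delta$. Letting $\delta\to0$ completes the proof. ∎

*Proof sketch of Theorem 1.* For $\lambda\ge1$, we treat the centralized optimal margins as caps. For each target wage, we cut the margin on routes that would otherwise attract too many drivers. On a saturated route, the cut transfers money to riders and leaves welfare unchanged. On an unsaturated route, part of it is lost to delay. The optimality conditions of the centralized solution bound the total loss by $1/21$ of the optimum.

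For $\lambda\ge3$, we avoid this loss by letting a route saturate before cutting its margin. Each target wage gives a lower bound on $\mathrm{EQ}$, and integrating these bounds yields $\Phi$. The case $\lambda<1$ follows from the case $\lambda=1$ and Lemma 2. The complete proof is in Appendix A.2.

### 4.2 Total Social Welfare

With fixed fares, the welfare PoA is unbounded (Jalota and Tsao 2026, Appendix D.1). Theorem 1 shows that optimized fares reduce it to at most $21/20$, and to one on long-peak instances. Some loss remains in general.

**Proposition 1 (Fares Cannot Recover All Welfare).** *On arbitrary instances, the fare-optimized PoA for $W$ lies in $[761/750,\ 21/20]$. The lower bound holds with two routes.*

The example, given in Appendix A.3, has one route on which the optimal fare permits queuing. An extra driver there adds less to welfare than the driver earns. On the second route the two amounts are equal. Equalizing wages therefore distorts either the fare or the allocation.

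## 5 Price of Anarchy for Mixtures of Profit and Throughput

The experiments of Jalota and Tsao, which also impose a reservation wage, optimize the normalized objective
$$H_\alpha=\alpha\frac{P}{\mathrm{OPT}(P)}+(1-\alpha)\frac{R}{\mathrm{OPT}(R)},\qquad\alpha\in[0,1].$$
Like profit, this is a weighted sum of riders served. The factor of two nevertheless fails for it.

**Theorem 3 (Exact PoA for the Mixed Objective).** *The PoA for $H_\alpha$ is $1/\max\{1-\alpha,\alpha/2\}$, both on arbitrary instances and on long-peak instances. Moreover, every nonnegative combination $J$ of $P$, $U$ and $R$ satisfies $\mathrm{OPT}(J)\le3\,\mathrm{EQ}(J)$, and the constant $3$ is best possible.*

*Proof.* Theorem 5 of Jalota and Tsao states that $\mathrm{OPT}(P)\le2\,\mathrm{EQ}(P)$ on every instance. Together with Lemma 2, this gives $\mathrm{EQ}(H_\alpha)\ge\max\{1-\alpha,\alpha/2\}$, while $\mathrm{OPT}(H_\alpha)\le1$.

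Next, write $J=\lambda P+J'$, where $J'$ combines $U$ and $R$. The same two results give
$$\mathrm{OPT}(J)\le2\,\mathrm{EQ}(\lambda P)+\mathrm{EQ}(J')\le3\,\mathrm{EQ}(J).$$

For the lower bound, let $D=1$ and $0<\delta<1/4$, and take the following routes.

| Route | $k_i$ | $V_i$ | $M_i$ | $\Lambda_i$ |
|---|---|---|---|---|
| 1 | $\delta$ | $1$ | $1$ | $1$ |
| 2 | $1-2\delta$ | $1-2\delta$ | $1$ | $1-2\delta$ |
| 3 | $\delta$ | $\delta^2$ | $\delta^3/2$ | $2/\delta$ |

The allocation $x_i=k_i$ at maximum margins serves every rider and earns $\sum_iV_i\ge2-2\delta$. It maximizes both $P$ and $R$, so $\mathrm{OPT}(H_\alpha)=1$.

If an equilibrium uses route 3, then $P=\rho\le\delta$ by (2), so $H_\alpha\le1-\alpha+\delta$.

If it does not, then $R\le2\le\delta\,\mathrm{OPT}(R)$. Also $P\le1$, because either route 2 is used and $\rho\le1$, or only route 1 is used. Thus $H_\alpha\le\alpha/(2-2\delta)+\delta$.

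Letting $\delta\to0$ proves the formula. Its value at $\alpha=2/3$ is $3$. ∎

In this example a single centralized outcome is optimal for both profit and throughput. Yet every equilibrium, under every fare vector, obtains at most a $\delta$ fraction of one of the two optima.

## 6 Conclusion and Future Work

In the model of Jalota and Tsao, fares nearly replace control over drivers when the planner values money equally in the hands of riders and drivers. With unequal positive weights, the worst-case loss is at least $\Phi(\lambda)$, which approaches two at both extremes. Mixing profit with throughput can cost a factor of three.

The main open case is the exact PoA on arbitrary instances for $0<\lambda<3$. Proposition 1 shows that it exceeds $\Phi$ at $\lambda=1$, and we do not know the smallest threshold above which the two agree. It would also be useful to extend the upper bounds to reservation wages.

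## Appendix A: Proofs

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Suppose equilibria $\mathbf x,\mathbf x'$ have wages $\rho<\rho'$. Whenever $x_i'>0$, we have $\pi_i(x_i',p_i)=\rho'>\pi_i(x_i,p_i)$, so $x_i>x_i'$. This contradicts the equality of the total masses.

Now let the common wage be $\rho>0$, and suppose $x_i<x_i'$. Then
$$\rho\ge\pi_i(x_i,p_i)\ge\pi_i(x_i',p_i)=\rho .$$
By (F1) this forces $p_i=M_i$, in which case $U_i$ is identically zero. Both remaining claims follow. ∎

*Proof of Lemma 2.* By (F2), some optimum has zero margins. Let $\mathbf x^*$ be its allocation. For small $\rho>0$, give each used route the smallest margin with $\pi_i(x_i^*,p_i)=\rho$, and give the other routes margin zero. These margins tend to zero with $\rho$. By Lemma 1, $\mathbf x^*$ is the unique equilibrium for small $\rho$. By (F2), its value tends to the optimum. ∎

### A.2 Proof of Theorem 1

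Assume $\lambda\ge1$ until the last step. Put
$$b=1/\lambda,\qquad a=1-b,\qquad\tau=a/b=\lambda-1.$$
We work with $J=J_\lambda/\lambda=P+bU=aP+bW$, and write $J_i$ for the contribution of route $i$.

#### Step 1: The centralized optimum

Fix an optimum $(\mathbf x^*,\mathbf p^*)$ in which each used route has the largest margin that is optimal for $x_i^*$. Routes with $x_i^*=0$ receive margin zero throughout. They attract no drivers at a positive wage, so we discard them.

Write $J_i^*=J_i(x_i^*,p_i^*)$ and $\pi_i^*=\pi_i(x_i^*,p_i^*)$, and let $\rho_{\min}=\min_i\pi_i^*$. Below, $y,s,p$ denote the optimal values on the route under discussion.

**Lemma 3 (Optimality Conditions).** *Each route is either* flat, *meaning $s=0$, or* queued, *meaning $0<s\le p$, $y<1$ and $sy\le1$. Long-peak routes are flat. An unsaturated queued route satisfies*
$$(1-y)(p-s)=1-bsy. \tag{3}$$
*Every unsaturated route satisfies*
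$$\pi_i^*-\frac{\Lambda_i}{k_i}\,sy(p-bs)\le\rho_{\min}. \tag{4}$$

*Proof.* Among saturating margins, $J_i=aP_i+bW_i$ is non-decreasing in the margin by (F3). Hence $y\ge1$ forces $s=0$, and $y<1$ forces $sy\le1$.

Suppose $s>0$. The left derivative of $J_i$ in $s$ is
$$\Lambda_iy\,\big[(1-y)(p-s)-(1-bsy)\big],$$
and it must be nonnegative. This gives $p\ge s$. If $sy<1$, the maximizer is interior and (3) follows. If $M_i\le1$, then $(1-y)(p-s)<1-y\le1-bsy$, a contradiction.

On an unsaturated route, the left side of (4) is the derivative of $J_i$ in $x_i$. On every route $j$, the left derivative of $J_j$ in $x_j$ is at most $\pi_j^*$. For a queued route this follows from the same formula and $p\ge bs$. For a flat route the left derivative is $\pi_j^*$ or zero.

Moving a small mass from a route $j\ne i$ to route $i$ cannot improve the optimum. Hence the left side of (4) is at most $\pi_j^*$ for every $j\neq i$. It is also at most $\pi_i^*$. ∎

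In particular, all the margins $p_i^*$ are positive, and $\rho_{\min}>0$.

#### Step 2: The cost of a fare cut

**Lemma 4 (Welfare Lost by a Fare Cut).** *Suppose $p'\le p_i^*$ and $\pi_i(x_i^*,p')\ge\rho_{\min}$. Then $\ell=W_i(x_i^*,p_i^*)-W_i(x_i^*,p')$ satisfies $b\ell\le J_i^*/21$. On a flat route, $\ell\le0$.*

*Proof.* On a saturated route, $\ell=0$ by (F3). On an unsaturated flat route, (4) gives $\pi_i^*=\rho_{\min}$. Hence $W_i(x_i^*,p')\ge\rho_{\min}x_i^*=W_i(x_i^*,p_i^*)$.

It remains to treat an unsaturated queued route. By scaling, take $\Lambda_i=k_i=1$. Let $d=p-p'$. We may assume $(s+d)y\le1$, since otherwise reducing $d$ to $1/y-s$ raises the wage and leaves welfare unchanged. Put
$$u=sy,\qquad t=\frac{1-y}{y},\qquad q=\frac{(1-y)d}{u},\qquad\kappa=1-\frac1{2t}.$$
Then (3) reads $(1-y)p=1-bu+ut$.

The wages before and after the cut are $\pi=p(1+ut)$ and $\pi'=(p-d)(1+ut+uq)$. Therefore
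$$(1-y)(\pi-\pi')=u^2(q^2+bq).$$
By (4) and the hypothesis, $\pi-\pi'\le u(p-bs)$. Multiplying by $(1-y)/u^2$ and rearranging gives
$$\frac1u+t-b\ \ge\ L:=q^2+bq+bt.$$

The cut lowers profit by $y(\pi-\pi')$. It raises rider surplus from $u^2/2$ to $(u+uq/t)^2/2$. Hence
$$t\ell=u^2(\kappa q^2-aq).$$
We may assume this is positive. Then $t>1/2$ and $q>a$. Writing $T=t+1/2$ and using $bt/2\ge b^2/4$, we get
$$tJ_i^*=u^2\Big[\Big(\frac1u+t-b\Big)\Big(\frac1u+t\Big)+\frac{bt}2\Big]\ge u^2\Big(L+\frac b2\Big)^2=u^2(q^2+bq+bT)^2 .$$
It therefore suffices to prove
$$(q^2+bq+bT)^2\ge21\,b\,(\kappa q^2-aq). \tag{5}$$

We first claim that $(1+2\sqrt T)^2\ge21\kappa$. This is equivalent to
$$\Big(4t+\frac{21}{2t}\Big)+4\sqrt{t+\tfrac12}\ \ge\ 18 .$$
The bracketed term is decreasing for $t\le1.2$ and is always at least $2\sqrt{42}>12.9$. So the left side is at least $14.5+4$ on $[0.5,1]$, at least $13.5+4.8$ on $[1,1.2]$, and at least $12.9+5.2$ for $t\ge1.2$. This proves the claim.

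Now let $Z=q^2+\sqrt b\,q+bT$. By the AM–GM inequality, $Z\ge\sqrt b\,q\,(1+2\sqrt T)$, so $Z^2\ge21b\kappa q^2$. Since $2(\sqrt b-b)\le a$ and $Z\ge q^2$,
$$(q^2+bq+bT)^2=\big(Z-(\sqrt b-b)q\big)^2\ge Z^2\Big(1-\frac aq\Big)\ge21b\kappa\,(q^2-aq).$$
As $\kappa<1$, this implies (5). ∎

#### Step 3: A family of equilibria

We choose a level $\hat x_i\ge x_i^*$ beyond which the margin on route $i$ may be cut. There are two rules.

- **Rule A**, used if $\lambda<3$: set $\hat x_i=x_i^*$.
- **Rule B**, used if $\lambda\ge3$: set $\hat x_i=\max\{x_i^*,\,k_i/\max(1,s)\}$. The route is then saturated at $(\hat x_i,p_i^*)$.

Let $E=\mathrm{EQ}(J)$ if the instance is long-peak or $\lambda\ge3$. Otherwise let $E=\mathrm{EQ}(J)+\mathrm{OPT}(J)/21$. Our goal is to prove $\mathrm{OPT}(J)\le\Phi(\lambda)E$.

Abbreviate $\pi_i(x)=\pi_i(x,p_i^*)$ and $f_i=\pi_i(0)$. We define a function $Q_i$ on $[0,\hat x_i]$. On a flat route, let $Q_i(x)=f_i\min\{x,k_i\}$. On a queued route, $\pi_i(x)=f_i-h_ix$ with $h_i=\Lambda_ips/k_i^2$, and we let
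$$Q_i(x)=f_ix-(1-\gamma_i)h_ix^2,\qquad\gamma_i=\frac{bs}{2p}\le\frac12 .$$
By (1), $Q_i(x)=J_i(x,p_i^*)$, except that $J_i$ jumps upward at $x=k_i$ on a queued route. Thus $Q_i$ is non-decreasing, $Q_i(x_i^*)=J_i^*$, and
$$Q_i(x)\le J_i(x,p_i^*)\le W_i(x,p_i^*).$$

For $\rho>0$, let $X_i(\rho)$ be the largest $x\in[0,\hat x_i]$ with $\pi_i(x)\ge\rho$, or zero if there is none. This function is non-increasing and left-continuous. It can jump only on a flat route, at $\rho=f_i$. Define
$$G_i(\rho)=Q_i(X_i(\rho)),\qquad N_i(\rho)=G_i(\rho)-\rho X_i(\rho),\qquad K_i(\rho)=\rho\int_\rho^\infty\frac{G_i(\sigma)}{\sigma^2}\,d\sigma .$$
We have $N_i\ge0$ because $Q_i(x)\ge x\pi_i(x)$. Write $X,G,N,K$ for the sums over routes.

**Lemma 5 (Constraints from Equilibria).** *There is $\rho_0>0$ such that*
$$\rho_0D+bN(\rho_0)\le E, \tag{6}$$
$$G(\rho)\le E+\tau(E-\rho D)_+\quad\text{for all }\rho>\rho_0. \tag{7}$$

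*Proof.* We have $X(\rho_{\min})\ge D$, and $X$ vanishes for large $\rho$. By left-continuity there is a largest $\rho_0\ge\rho_{\min}$ with $X(\rho_0)\ge D$.

For $\rho>\rho_0$, put $z_i=X_i(\rho)$, so that $\sum_iz_i<D$. For $\rho=\rho_0$, choose $z_i\in[X_i(\rho_0+),X_i(\rho_0)]$ with $\sum_iz_i=D$. In both cases:

1. If $z_i>0$, then $\pi_i(z_i)\ge\rho$.
2. If $\pi_i(z_i)>\rho$, then $z_i=\hat x_i$. Otherwise continuity would give $X_i(\rho+)>z_i$.
3. We have $Q_i(z_i)-\rho z_i=N_i(\rho)$. At a jump of $X_i$, both sides are zero.

Let $\bar{\mathbf x}$ be an equilibrium under $\mathbf p^*$, with wage $\bar\rho>0$.

*Case $\rho>\bar\rho$.* Property 1 gives $z_i<\bar x_i$ whenever $z_i>0$. So $\sum_iz_i<D$, which rules out $\rho=\rho_0$. By (F1) and Lemma 1,
$$G(\rho)\le J(\bar{\mathbf x},\mathbf p^*)\le E,$$
and (7) holds.

*Case $\rho\le\bar\rho$.* Choose an allocation $\mathbf x$ with $z_i\le x_i\le\max\{z_i,\bar x_i\}$. This is possible because the lower bounds sum to at most $D$ and the upper bounds to at least $D$.

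Every used route has $\pi_i(x_i)\ge\rho$. Give it the largest margin $p_i\le p_i^*$ with $\pi_i(x_i,p_i)=\rho$, and give unused routes margin zero. Then $\mathbf x$ is an equilibrium with wage $\rho$. By Lemma 1 and (F1),
$$\mathrm{EQ}(J)\ge a\rho D+b\sum_iW_i(z_i,p_i).$$

We compare $W_i(z_i,p_i)$ with $W_i(z_i,p_i^*)$. They agree if $z_i=0$ or $p_i=p_i^*$. Otherwise $\pi_i(z_i)\ge\pi_i(x_i)>\rho$, so $z_i=\hat x_i$ by Property 2. Under Rule B they then agree by (F3). Under Rule A we have $z_i=x_i^*$ and
$$\pi_i(x_i^*,p_i)\ge\pi_i(x_i,p_i)=\rho\ge\rho_{\min},$$
so Lemma 4 applies. In a long-peak instance every route is flat, and there is no loss. The definition of $E$ now gives
$$E\ge a\rho D+b\sum_iQ_i(z_i).$$
For $\rho=\rho_0$, Property 3 turns this into (6). For $\rho>\rho_0$, it gives $G(\rho)\le E+\tau(E-\rho D)$. ∎

#### Step 4: An inequality for each route

**Lemma 6 (Route Inequality).** *For every route and every $\rho>0$, we have $N_i(\rho)\le K_i(\rho)$ and*
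$$J_i^*-\rho x_i^*\le bN_i(\rho)+aK_i(\rho). \tag{8}$$

*Proof.* We drop the index $i$. The right side of (8) equals $N+a(K-N)$. If $\rho>f$, then $N=K=0$ and $J^*\le fx^*$, so both claims hold. Assume $\rho\le f$.

*Flat routes.* Let $m=\min\{\hat x,k\}$. Then $X\ge m$ and $G=fm$, so $K=(f-\rho)m\ge N$.

If $\hat x=x^*$, then $G=J^*$ and $X\le x^*$, so $N\ge J^*-\rho x^*$. Otherwise $X=\hat x=k>x^*$, and $N=(f-\rho)k\ge J^*-\rho x^*$. Either way (8) follows.

*Queued routes.* Let $\hat\rho=f-h\hat x>0$. On $[\hat\rho,f]$ we have $X=(f-\rho)/h$ and $N=\gamma hX^2$, so $N'=-2\gamma X$. On $(0,\hat\rho)$ we have $X=\hat x$ and $N'=-X$.

The definitions give $\big((K-N)/\rho\big)'=-(X+N')/\rho$ away from $\hat\rho$. Both $K$ and $N$ are continuous and vanish at $f$. Integrating,
$$K(\rho)-N(\rho)=(1-2\gamma)\,\rho\int_{\max\{\rho,\hat\rho\}}^f\frac{X(\sigma)}{\sigma}\,d\sigma\ \ge0. \tag{9}$$

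Under Rule A, $N=J^*-\rho x^*$ for $\rho\le\hat\rho$. For $\rho>\hat\rho$, the derivative of $Q(x)-\rho x$ is $hX-2(1-\gamma)hx$. This is non-positive on $[X,x^*]$, so $N\ge J^*-\rho x^*$. With (9), this proves (8).

Under Rule B, $a\ge2/3$ and $\hat\rho/f=\max(1,s)/(1+s)\ge1/2$. First take $\rho\in[\hat\rho,f)$, so that $f\le2\rho$. On $[\rho,f]$, the measure $X(\sigma)\,d\sigma$ has mass $hX(\rho)^2/2$ and mean $\rho+(f-\rho)/3\le4\rho/3$. Jensen's inequality for $1/\sigma$, together with (9), gives
$$K-N\ge\tfrac38(1-2\gamma)hX^2.$$
Since $(1+2\gamma)(1-\gamma)\ge1$ for $0\le\gamma\le1/2$,
$$N+a(K-N)\ \ge\ \frac{1+2\gamma}{4}\,hX^2\ \ge\ \frac{hX^2}{4(1-\gamma)}=\max_{x\in\mathbb R}\big\{hXx-(1-\gamma)hx^2\big\}.$$
The expression in braces equals $J^*-\rho x^*$ at $x=x^*$. This proves (8) on $[\hat\rho,f)$, and at $f$ by continuity.

On $(0,\hat\rho]$, both sides of (8) are affine in $\rho$. The inequality holds at $\hat\rho$. As $\rho\to0$ it becomes $Q(x^*)\le Q(\hat x)$, which is true. Hence it holds on the whole interval. ∎

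#### Step 5: Concluding the proof

Summing (8) over routes gives, for every $\rho>0$,
$$\mathrm{OPT}(J)\le\rho D+bN(\rho)+aK(\rho)\le\rho D+K(\rho). \tag{10}$$
If $\lambda=1$, then $a=0$. Taking $\rho=\rho_0$ and using (6) gives $\mathrm{OPT}(J)\le E$.

Let $\lambda>1$. If $\rho\ge\rho_0$ and $r=\rho D/E\le1$, integrating (7) gives
$$K(\rho)\le E\,\psi(r),\qquad\psi(r)=1+\tau(1-r+r\ln r).$$
The function $\psi$ is decreasing on $(0,1]$. At $\nu=e^{-1/\tau}$ it equals $(1+\tau)(1-\nu)$. By (6), $r_0=\rho_0D/E$ is at most one.

If $r_0\ge\nu$, use the first inequality of (10) at $\rho_0$, together with (6). Since $a(1+\tau)=\tau$,
$$\mathrm{OPT}(J)\le E+aE\,\psi(\nu)=E\,\big(1+\tau(1-\nu)\big).$$
If $r_0<\nu$, use the second inequality of (10) at $\rho=\nu E/D>\rho_0$:
$$\mathrm{OPT}(J)\le\nu E+E\,\psi(\nu)=E\,\big(1+\tau(1-\nu)\big).$$
In both cases $\mathrm{OPT}(J)\le\Phi(\lambda)E$. This proves the theorem for $\lambda\ge1$.

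Finally, let $\lambda<1$. The case $\lambda=1$ gives $\mathrm{OPT}(W)\le C\,\mathrm{EQ}(W)$, with $C=1$ on long-peak instances and $C=21/20$ in general. We have $J_\lambda=\lambda W+(1-\lambda)U$, and $J_\lambda$ is at least both $\lambda W$ and $U$. By Lemma 2,
$$\mathrm{OPT}(J_\lambda)\le C\,\mathrm{EQ}(\lambda W)+(1-\lambda)\,\mathrm{EQ}(U)\le(C+1-\lambda)\,\mathrm{EQ}(J_\lambda).$$
For $C=1$ the factor is $\Phi(\lambda)$. For $C=21/20$ it is $\Phi(\lambda)+1/20$, and $1/(\Phi+1/20)\ge1/\Phi-1/21$ because $\Phi\ge1$. ∎

### A.3 Proof of Proposition 1

The upper bound is Theorem 1 at $\lambda=1$.

For the lower bound, let $D=7/16$. Route 1 has $\Lambda_1=k_1=1$ and $M_1=3$. Route 2 has $k_2=1$, $V_2=49/16$ and $M_2=\delta\le1$. By (2), route 2 always has wage at most $49/16$ and rider surplus at most $2\delta$.

Let $g(y)=4y-\frac32y^2$. For $y\le D$ and $sy\le1$, equation (1) gives
$$W_1=g(y)-\tfrac12\,y(2-3y)(s-1)^2 .$$
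For $s\ge1/y$, $W_1$ is constant in $s$. Hence $W_1\le g(y)$ at every margin, with equality at $s=1$. Placing $5/16$ drivers on route 1 and $1/8$ on route 2 shows that
$$\mathrm{OPT}(W)\ge g\Big(\frac5{16}\Big)+\frac{49}{128}=\frac{761}{512}.$$

Now consider an equilibrium with wage $\rho$ and $y$ drivers on route 1.

*Case 1: $y=D$, or $\rho\le g'(D)=43/16$.* By concavity of $g$,
$$W\le g(y)+\rho(D-y)+2\delta\le g(D)+2\delta=\frac{749}{512}+2\delta .$$

*Case 2: $y<D$ and $\rho>43/16$.* Route 2 is used, so $r=\sqrt\rho$ lies in $[13/8,\,7/4]$.

If route 1 is used, it is unsaturated, since a saturated route 1 pays $(3-s)/y\le(3-s)s\le9/4$. With $u=sy$, the AM–GM inequality then gives
$$r^2=(3-s)(1+s-u)\le\frac{(4-u)^2}{4}.$$
So $U_1=u^2/2\le(4-2r)^2/2$. This bound also holds if route 1 is unused. Therefore
$$W\le\frac7{16}r^2+\frac{(4-2r)^2}{2}+2\delta .$$
The right side is convex in $r$. Apart from the term $2\delta$, it equals $1471/1024$ at $r=13/8$ and $750/512$ at $r=7/4$.

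Every equilibrium thus has $W\le750/512+2\delta$. Letting $\delta\to0$ gives the ratio $761/750$. ∎
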